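\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\begin{center}
{\Large On Near-Minimax Orthogonal Learners for Heterogeneous Treatment Effects in Symmetric Convex Models with Arbitrary Overlap}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Weighted orthogonal learners of the conditional average treatment effect (CATE), such as DR-Learner and R-Learner, differ in how they treat individuals with extreme propensity scores. We ask what accuracy is attainable for a given CATE model and pattern of overlap, and whether some choice of weights attains it. The model may be any uniformly bounded, symmetric, convex class, and error may be measured in any seminorm. We assume bounded outcomes, covariates that are fixed or have a known distribution, and estimated treatment probabilities that are at least half the true ones. Positivity is not needed. We show that there is a convex loss whose minimizer has mean-squared error at most a universal constant times $\Phi+M(\beta)^2$. Here $\Phi$ is the largest second moment of a sub-Gaussian distribution on the model, and $M(\beta)$ is a modulus of continuity evaluated at the product of the nuisance errors. For fixed covariates this is the minimax risk, up to a universal constant, when the orthogonal scores are only known to satisfy an exponential moment bound. For independent observations, quadratic error and outcome estimates in $[1/4,3/4]$, the learner is minimax among all estimators up to one logarithm of the overlap ratio or of the sample size, whichever is smaller. In contrast, weighted orthogonal learners minimized over the model can lose a power of the overlap ratio, even with the best positive weights in hindsight.
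\end{abstract}

\noindent{\it Causal Inference, Heterogeneous Treatment Effects, Limited Overlap, Minimax Risk, Orthogonal Statistical Learning}

\section{Introduction}

Individualized treatment decisions are increasingly informed by estimates of the conditional average treatment effect (CATE) from routinely collected data. Such data are unevenly informative. Some kinds of patients receive either treatment with fair probability, while others are almost never treated. What can be learned about the second group depends on how the CATE model ties it to the first.

DR-Learner (Kennedy, 2023) and R-Learner (Nie and Wager, 2021) respond differently to this imbalance. Morzywo{\l}ek, Decruyenaere and Vansteelandt (2023) placed both in one family of Neyman-orthogonal learners, indexed by a weight function of the propensity score. They compared its members through upper bounds in the style of Foster and Syrgkanis (2023). Two questions remain. How accurately can the CATE be learned with a given model and a given pattern of overlap? Does some choice of weights reach that accuracy?

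These questions involve two geometries. The data separate candidate functions according to an overlap-weighted distance, whereas error is measured in the population of interest. When the two agree, minimax rates follow from metric entropy (Le Cam, 1973; Yang and Barron, 1999; Neykov, 2023). For a scalar target they follow from a modulus of continuity (Donoho, 1994; Armstrong and Koles\'ar, 2021). Otherwise, the results we know of concern special models. These include ellipsoids and kernel classes (Ma et al., 2023; Pathak et al., 2024; Kim et al., 2025; Kim, 2026) and sets defined by quadratic constraints, up to logarithms (Juditsky and Nemirovski, 2020). Rates for extrapolating the CATE to a region where one treatment is absent are studied in \emph{Extrapolation beyond overlap} (2027). Kennedy et al.\ (2024) exploit smoothness of the nuisance functions under strict overlap.

In this work we treat every uniformly bounded, symmetric, convex model, every pattern of overlap and every seminorm. We require bounded outcomes, fixed covariates or a known covariate distribution, and a propensity estimate that understates neither treatment probability by more than a factor of two. The main results are as follows.
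\begin{enumerate}
\item A convex loss built from overlap-weighted scores has risk bounded by one geometric quantity, the sub-Gaussian variance $\Phi$ of the model, plus a doubly robust remainder (Theorem \ref{upper}).
\item For fixed covariates this bound is the minimax risk, up to a universal constant, in the model defined by the exponential moment bound on the scores (Theorem \ref{exact}). That model allows dependence.
\item For independent observations, quadratic error and outcome estimates in $[1/4,3/4]$, no estimator improves on the bound by more than one logarithmic factor. The factor is constant when local entropy numbers rise and fall geometrically (Theorem \ref{indep}).
\item There are models over which all weighted orthogonal learners with positive weights miss the bound by a power of the overlap ratio (Theorem \ref{weights}).
\end{enumerate}

Section \ref{setting} describes the setting. Section \ref{main} presents the loss function, its error bounds and the lower bounds. Section \ref{comparison} compares it with weighted learners, and Section \ref{discussion} concludes. All proofs are in the Appendix.

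\section{Problem Setting and Notation}\label{setting}

We observe independent triples $(X_i,A_i,Y_i)$, $i=1,\dots,n$, with covariates in a Euclidean space, a binary treatment and potential outcomes $Y_i^0,Y_i^1\in[0,1]$. The conditional distribution given the covariates is the same for all $i$. Write
\[
\pi_0(x)=\mathbb P(A=1\mid X=x),\quad Q_0^{(a)}(x)=\E(Y^a\mid X=x),\quad \tau=Q_0^{(1)}-Q_0^{(0)}.
\]
Estimates $\hat\pi,\hat Q^{(0)},\hat Q^{(1)}$ with values in $[0,1]$ come from a separate sample and are treated as fixed.

\begin{assumption}\label{a1}
$Y=Y^A$, and $Y^a$ is independent of $A$ given $X$ for $a=0,1$.
\end{assumption}

\begin{assumption}\label{a2}
The $X_i$ are either distinct fixed points with empirical distribution $P$, or are drawn from a known atomless distribution $P$.
\end{assumption}
\noindent The first case amounts to conditioning on the covariates and needs no knowledge of their distribution.

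\begin{assumption}\label{a3}
$\pi_0\le2\hat\pi$ and $1-\pi_0\le2(1-\hat\pi)$.
\end{assumption}
\noindent This is not a positivity assumption, since $\pi_0$ may approach or equal $0$ and $1$.

\begin{assumption}\label{a4}
$\tau\in\G$, where $\G$ is a convex set of measurable functions with values in $[-1,1]$ and $\G=-\G$.
\end{assumption}
\noindent Examples are the functions bounded by one in a linear or additive model, or in a H\"older, Besov, kernel, $\ell_1$ or variation-norm ball. Misspecification is covered too. The set $\G_\zeta$ of functions bounded by one and within distance $\zeta$ of $\G$ is again convex and symmetric.

\subsection{Measures of error}

Error is measured in a seminorm $\norm\cdot$ on bounded measurable functions that is bounded on $\G$. We call it \emph{quadratic} if it comes from a positive semidefinite inner product. The main example is the retargeted mean-squared error
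\[
\norm g_\lambda^2=\int\lambda\{\hat\pi(x)\}\,g(x)^2\,dP(x).
\]
One may also use the $L_2$-norm of an external population, the supremum norm, or the absolute value of a weighted average. For the CATE given a subset $V$ of the covariates, take $\norm g^2=\E[\E\{g(X)\mid V\}^2]$ and let $\G$ restrict $\E\{g(X)\mid V\}$.

The information in the data is measured by a second seminorm. Put
\[
v=\hat\pi(1-\hat\pi),\qquad \ip fg_v=\int vfg\,dP,\qquad \norm g_v^2=\ip gg_v .
\]
The two are linked by the modulus
\[
M(r)=\sup_{g\in\G(r)}\norm g,\qquad \G(r)=\{g\in\G:\norm g_v\le r\}.
\]
Since $\G$ is convex and contains zero,
\begin{equation}\label{scale}
\norm g\le M(r)\max(1,\norm g_v/r)\qquad(g\in\G,\ r>0).
\end{equation}
Throughout, $c$ and $C$ denote positive universal constants.

\subsection{Orthogonal scores}

Let $\hat b=(1-\hat\pi)\hat Q^{(1)}+\hat\pi\hat Q^{(0)}$ and $b_0=(1-\hat\pi)Q_0^{(1)}+\hat\pi Q_0^{(0)}$. Define
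\[
S_i=\{A_i-\hat\pi(X_i)\}\{Y_i-\hat b(X_i)\},\qquad
\Delta=\frac{(\pi_0-\hat\pi)(b_0-\hat b)}{v}.
\]
Where $v=0$, Assumption \ref{a3} forces $\pi_0=\hat\pi$, and we set $\Delta=0$. Elsewhere $S_i/v(X_i)$ is the pseudo-outcome of DR-Learner and $\Delta$ is its conditional bias. We write $\beta$ for an upper bound on $\norm\Delta_v$.

\begin{lemma}\label{score}
Under Assumptions \ref{a1}--\ref{a3}, for every measurable $f$ with $|f|\le1$,
\begin{equation}\label{mgf}
\E\exp\Big\{\sum_{i=1}^nf(X_i)S_i\Big\}\le\exp\big\{n\ip f{\tau+\Delta}_v+2n\norm f_v^2\big\}.
\end{equation}
\end{lemma}
\noindent Our upper bounds use the data only through \eqref{mgf}.

\section{Orthogonal learning under arbitrary overlap}\label{main}

\begin{definition}[Sub-Gaussian variance]
Let $\Phi$ be the supremum of $\E\norm D^2$ over all random elements $D$ of $\G$ that take finitely many values and satisfy
\begin{equation}\label{subg}
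\E\exp\big(n\ip fD_v\big)\le\exp\big(n\norm f_v^2/2\big)\quad\text{for all bounded measurable }f.
\end{equation}
\end{definition}
\noindent Condition \eqref{subg} says that, in each fixed direction, $D$ fluctuates no more than the sampling noise in \eqref{mgf}. Thus $\Phi$ measures how large an element of the model can be while resembling noise. Giving a fixed $g\in\G(n^{-1/2})$ a random sign shows that
\begin{equation}\label{twopoint}
M(n^{-1/2})^2\le\Phi .
\end{equation}

\subsection{A convex loss function based on the orthogonal scores}

We start from
\[
\hat L(g)=n\norm g_v^2-2\sum_{i=1}^ng(X_i)S_i .
\]
For fixed covariates this is the overlap-weighted DR loss, up to an additive constant. At the true nuisance functions it has the same population minimizer as the loss of R-Learner.

We do not minimize $\hat L$ over $\G$. We look instead for a function whose loss cannot be lowered much along directions specified in advance. For a symmetric probability distribution $\nu$ on countably many functions $h\in\G$, define
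\begin{equation}\label{loss}
\cL_\nu(g)=\log\sum_h\nu(h)\exp\Big\{\frac{\hat L(g)-\hat L(g+h)}{12}\Big\}.
\end{equation}
The function $g+h$ need not belong to $\G$. Each exponent is affine in $g$, so $\cL_\nu$ is convex, and it is Lipschitz for $\norm\cdot_v$. Fix a $\norm\cdot_v$-dense sequence in $\G$, and let $\hat g$ be its first member with $\cL_\nu(\hat g)\le\inf_\G\cL_\nu+1$.

This is a soft-maximum version of the polyhedral estimate of Juditsky and Nemirovski (2020). The new point is that suitable directions exist for every symmetric convex model and every seminorm.

\subsection{Error bounds}

\begin{theorem}\label{upper}
There is a distribution $\nu$, depending only on $\G$, $\norm\cdot$, $\hat\pi$, $P$ and $n$, with the following property. Suppose Assumption \ref{a4} and \eqref{mgf} hold, with $\norm\Delta_v\le\beta$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
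\begin{equation}\label{bound}
\norm{\hat g-\tau}^2\le128\,\Phi+200\,M(r_\alpha)^2,\qquad r_\alpha^2=\beta^2+\frac{4\log(1/\alpha)+9}{n}.
\end{equation}
Moreover, $\E\norm{\hat g-\tau}^2\le C\{\Phi+M(\beta)^2\}$.
\end{theorem}

The learner needs neither $\alpha$ nor $\beta$. Subject to Assumption \ref{a3}, the nuisance errors enter only through their product. The oracle bound $C\Phi$ holds whenever $M(\beta)^2\le\Phi$. The modulus appears because a model that extrapolates into regions of poor overlap also extrapolates bias.

One loss can serve several models and measures of error.

\begin{corollary}\label{many}
Let $(\G_j,\norm\cdot_j)$, $j=1,\dots,N$, be models and seminorms as in Section \ref{setting}, and put $t_\alpha=n\beta^2/4+\log(1/\alpha)$. There is one distribution $\nu$ on $\bigcup_j\G_j$ such that, under \eqref{mgf} with $\norm\Delta_v\le\beta$, the following hold with probability at least $1-\alpha$.
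\begin{enumerate}
\item[(i)] $\cL_\nu(\tau)\le t_\alpha$.
\item[(ii)] For each $j$ with $\tau\in\G_j$, every $g\in\G_j$ with $\cL_\nu(g)\le t_\alpha+1$ satisfies \eqref{bound} for the $j$th pair, with $\alpha/N$ in place of $\alpha$.
\end{enumerate}
\end{corollary}

\subsection{Lower bounds}

For fixed covariates, consider all laws of $(S_1,\dots,S_n)\in\mathbb R^n$ and all pairs $(\tau,\Delta)$ that satisfy \eqref{mgf} with $\tau\in\G$ and $\norm\Delta_v\le\beta$. We call this the \emph{moment model}. It is a regression of pseudo-outcomes with errors of scale $v(X_i)^{-1/2}$, which need not be independent. Let $R_{\rm mom}$ be its minimax risk for the loss $\norm{\hat g-\tau}^2$.

\begin{theorem}\label{exact}
For distinct fixed covariates, every model $\G$ as in Assumption \ref{a4}, every $\hat\pi$ and every seminorm,
\[
c\{\Phi+M(\beta)^2\}\le R_{\rm mom}\le C\{\Phi+M(\beta)^2\}.
\]
\end{theorem}

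An estimator could also exploit independence, or use the raw data instead of the scores. To bound the possible gain, let $R_{\rm ind}$ be the minimax risk among all estimators based on $(X_i,A_i,Y_i)_{i\le n}$, over the laws satisfying Assumptions \ref{a1}--\ref{a4} and $\norm\Delta_v\le\beta$. For integers $k\ge0$, define the local entropy numbers
\[
\delta_k=\inf\Big\{\delta:\ \G\big(\sqrt{2^k/n}\big)\text{ is covered by }2^{2^k}\text{ balls of }\norm\cdot\text{-radius }\delta\Big\},
\]
and put $\delta_*=\sup_k\delta_k$. Let $B\in[1,\infty]$ be such that $a\norm g_v^2\le\norm g^2\le Ba\norm g_v^2$ on $\G$ for some $a>0$, with $B=\infty$ if no finite value works. For the unweighted mean-squared error one may take the \emph{overlap ratio} $B=\sup v/\inf v$.

\begin{theorem}\label{indep}
(a) If $\hat Q^{(0)}$ and $\hat Q^{(1)}$ take values in $[1/4,3/4]$, then $R_{\rm ind}\ge c\{\delta_*^2+M(\beta)^2\}$.

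(b) If the seminorm is quadratic, then
\[
\Phi\le76\sum_{k=0}^{\lceil\log_2n\rceil}\delta_k^2\qquad\text{and}\qquad \Phi\le C\delta_*^2\log\{1+\min(B,n)\}.
\]
Under both conditions, the maximal risk of the learner of Theorem \ref{upper} is therefore at most $C\log\{1+\min(B,n)\}\,R_{\rm ind}$.
\end{theorem}
\noindent No logarithm is lost when the sum in (b) is comparable to its largest term.

\subsection{Examples}

\subsubsection{Linear models}
Let the seminorm be quadratic. Suppose $\G$ lies in the span of $\psi_1,\dots,\psi_p$, which are orthogonal for both inner products and have $\norm{\psi_j}_v>0$. By \eqref{subg}, the coefficient of $\psi_j$ in $D$ has second moment at most $1/(n\norm{\psi_j}_v^2)$. Hence
\begin{equation}\label{linear}
\Phi\le\frac1n\sum_j\frac{\norm{\psi_j}^2}{\norm{\psi_j}_v^2}.
\end{equation}

For instance, take $m\ge2$ strata of equal mass, $v=j/(4m)$ on stratum $j$, unweighted error and $n\ge m^2$. Let $\G$ consist of the stratum-wise constant functions bounded by one. Then \eqref{linear} gives $\Phi\le Cm\log(m)/n$. Assouad's lemma, with $\pi_0=\hat\pi$ and effects $\pm cm/\sqrt{nj}$, gives a lower bound of the same order on $R_{\rm ind}$.

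On the other hand, $\G(\sqrt{2^k/n})$ lies in an ellipsoid with squared semi-axes $4m2^k/(nj)$. This gives $\delta_*^2\le Cm/n$ (Carl and Stephani, 1990, Proposition 1.3.2). Since $B=m$, the logarithm in Theorem \ref{indep}(b) is attained. Local entropy understates the minimax risk here, while $\Phi$ has the correct order.

\subsubsection{All weights at once}
The learners of Morzywo{\l}ek et al.\ (2023) use the regression weights
\[
\rho(a,p)=\lambda(p)+(a-p)\lambda'(p).
\]
If $\lambda>0$ and $\rho\ge0$ on $(0,1)$, then $p(1-p)|\lambda'(p)|\le\lambda(p)$. Thus $\log\lambda$ is $1$-Lipschitz in $\operatorname{logit}p$.

Suppose $|\operatorname{logit}\hat\pi|\le J$ for an integer $J$. Normalize $\lambda(1/2)=1$ and round $\log\lambda$ down to an integer at each integer logit. This approximates every such $\lambda$ within a factor $e^2$ by one of at most $9^J$ step functions. By Corollary \ref{many}, a single learner satisfies \eqref{bound} for all the seminorms $\norm\cdot_\lambda$ simultaneously. The price is a universal factor and the addition of $J\log9$ to $\log(1/\alpha)$.

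\subsubsection{Unknown misspecification}
Suppose a bound $\beta$ is available. Apply Corollary \ref{many} to the nested models $\G_\zeta$ for $N$ values of $\zeta$. Select a function with $\cL_\nu(g)\le t_\alpha+1$ from the smallest model that contains one. With probability at least $1-\alpha$, it satisfies the bound of Corollary \ref{many} for every listed $\zeta$ with $\tau\in\G_\zeta$.

\section{Comparison with weighted orthogonal learners}\label{comparison}

At the true nuisance functions, the weighted orthogonal learner $\hat g_\lambda$ minimizes over $\G$ the loss
\begin{equation}\label{wol}
\sum_{i=1}^n\rho_i\Big[\tau(X_i)+\frac{\lambda\{\pi_0(X_i)\}}{\rho_i}\,\xi_i-g(X_i)\Big]^2,
\end{equation}
where $\rho_i=\rho\{A_i,\pi_0(X_i)\}$ and
\[
\xi_i=\frac{A_i-\pi_0(X_i)}{\pi_0(X_i)\{1-\pi_0(X_i)\}}\big\{Y_i-Q_0^{(A_i)}(X_i)\big\}.
\]
DR-Learner has $\lambda=1$ and R-Learner has $\lambda(p)=p(1-p)$.

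\begin{theorem}\label{weights}
For every sufficiently large $m$ there are fixed covariates, a propensity score $\pi_0=\hat\pi$ with values in $\{1/2,1/m\}$, a model $\G$ and a law satisfying Assumptions \ref{a1}--\ref{a4} with the following property. For the unweighted mean-squared error, with probability at least $1/2$,
\[
\inf_\lambda\norm{\hat g_\lambda-\tau}^2\ge c\,m^{1/3}\,\Phi ,
\]
where the infimum is over all weight functions with $\rho>0$.
\end{theorem}

In this example $\beta=0$, so the learner of Theorem \ref{upper} has risk at most $C\Phi$. A large weight on the poorly overlapping stratum imports its noise. A small weight lets the fit abandon that stratum in order to follow noise elsewhere. The second effect is related to failures of constrained least squares found by Chatterjee (2014) and Ma et al.\ (2023).

\section{Discussion}\label{discussion}

In a weighted orthogonal learner, one function determines both how observations are combined and where errors matter. The loss \eqref{loss} separates these roles. Observations are always combined with overlap weights, and the population of interest enters through the directions $\nu$. For symmetric convex models this is optimal in the moment model, and within a logarithm of optimal for independent data under the conditions of Theorem \ref{indep}.

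There are four limitations. First, $\nu$ is obtained by duality, and we give no efficient algorithm for finding it. Second, we do not determine $R_{\rm ind}$ up to a constant for every model. Third, the lower bounds need symmetry and constrain only the product of the nuisance errors, so further knowledge about the nuisance functions may help. Fourth, Theorem \ref{weights} concerns minimization over the given model and does not cover arbitrary penalties.

\section*{References}
{\small\begin{description}\setlength{\itemsep}{0pt}
\item Armstrong, T. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.
\item Austin, T. (2018). Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES} 128.
\item Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
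\item Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Carl, B. and Stephani, I. (1990). \emph{Entropy, Compactness and the Approximation of Operators}. Cambridge University Press.
\item Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42.
\item Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
\item Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176.
\item \emph{Extrapolation beyond overlap: Minimax risk and model sensitivity} (2027). arXiv:2612.45279.
\item Foster, D. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Ann. Statist.} 51.
\item Hua, D., Song, A. and Tudose, S. (2026). On Talagrand's convexity conjecture. Preprint.
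\item Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
\item Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14.
\item Kennedy, E. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.} 17.
\item Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52.
\item Kim, S.-J. (2026). Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958.
\item Kim, S.-J., Liu, H., Liu, M. and Wang, K. (2025). Transfer learning of CATE with kernel ridge regression. arXiv:2502.11331.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.
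\item Ma, C., Pathak, R. and Wainwright, M. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51.
\item Morzywo{\l}ek, P., Decruyenaere, J. and Vansteelandt, S. (2023). On weighted orthogonal learners for heterogeneous treatment effects. arXiv:2303.12687.
\item Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} 69.
\item Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika} 108.
\item Pathak, R., Wainwright, M. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\item Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Math.} 159.
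\item van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\end{description}}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{score}]
Since $Q_0^{(1)}=b_0+\hat\pi\tau$ and $Q_0^{(0)}=b_0-(1-\hat\pi)\tau$,
\[
\E(S\mid X)=\pi_0(1-\hat\pi)(Q_0^{(1)}-\hat b)-(1-\pi_0)\hat\pi(Q_0^{(0)}-\hat b)=v(\tau+\Delta).
\]
Also $|S|\le1$ and $\E(S^2\mid X)\le\pi_0(1-\hat\pi)^2+(1-\pi_0)\hat\pi^2\le2v$. Apply $e^x\le1+x+x^2$ for $|x|\le1$, then $1+y\le e^y$, and multiply over $i$.
\end{proof}

\subsection{Proof of Theorem \ref{upper} and Corollary \ref{many}}

For functions $h,d$ and $t>0$, put
\[
\kappa(h,d)=\exp\Big\{\frac n{12}\big(2\ip hd_v-\norm h_v^2\big)\Big\},\qquad \Omega(t)=32\Phi+50M\big(\sqrt{t/n}\big)^2 .
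\]
We use the Gibbs variational formula $\log\E_\mu e^\phi=\max_{\mu'}\{\E_{\mu'}\phi-\KL(\mu'\Vert\mu)\}$ on a finite set. The first lemma splits a distribution into concentrated components, in the spirit of Austin (2018) and Eldan (2020).

\begin{lemma}\label{decomp}
Let $D$ take finitely many values in $\G$, and suppose $\E\kappa(h,D)\le e^t$ for all $h\in\G$. Then $\E\norm D^2\le\Omega(t)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $D$. For a probability $\mu'$ on its support, let $\bar\mu'\in\G$ be the mean. The variational formula with $\phi=\log\kappa(\bar\mu',\cdot)$ gives
\begin{equation}\label{dv}
n\norm{\bar\mu'}_v^2\le12\{\KL(\mu'\Vert\mu)+t\}.
\end{equation}

Define $F(\mu')=n\norm{\bar\mu'}_v^2-24\,\KL(\mu'\Vert\mu)$. This is a continuous function on a simplex that has $\mu$ in its relative interior. The value at $\mu$ of its least concave majorant is $\sum_up_uF(\mu_u)$ for some finite mixture $\mu=\sum_up_u\mu_u$ with $p_u>0$. An affine function $\ell$ supporting the majorant at $\mu$ satisfies $F\le\ell$, with equality at every $\mu_u$.

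Each $\mu_u$ maximizes $F-\ell$. It has full support, because $-x\log x$ has infinite slope at zero. Hence $\ell$ is the tangent of $F$ at $\mu_u$, and for all $\mu'$,
\[
0\ge F(\mu')-\ell(\mu')=n\norm{\bar\mu'-\bar\mu_u}_v^2-24\,\KL(\mu'\Vert\mu_u).
\]
By the variational formula again,
\[
\log\E_{\mu_u}\exp\big(n\ip f{D-\bar\mu_u}_v\big)\le\sup_{x\ge0}n\big(\norm f_vx-x^2/24\big)=6n\norm f_v^2 .
\]
Under $\mu_u$, the element $(D-\bar\mu_u)/4$ of $\G$ therefore satisfies \eqref{subg}. So $\E_{\mu_u}\norm{D-\bar\mu_u}^2\le16\Phi$.

Put $s=n\sum_up_u\norm{\bar\mu_u}_v^2$ and $I=\sum_up_u\KL(\mu_u\Vert\mu)$. The choice of the mixture gives $s-24I\ge F(\mu)\ge0$, and \eqref{dv} gives $s\le12I+12t$. Thus $s\le24t$. By \eqref{scale},
\[
\sum_up_u\norm{\bar\mu_u}^2\le(1+s/t)M\big(\sqrt{t/n}\big)^2\le25M\big(\sqrt{t/n}\big)^2 .
\]
Conclude with $\norm D^2\le2\norm{D-\bar\mu_u}^2+2\norm{\bar\mu_u}^2$.
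\end{proof}

\begin{lemma}\label{cert}
For every $t>0$ there is a countably supported probability $\nu_t$ on $\G$ such that $\sum_h\nu_t(h)\kappa(h,d)\ge e^{t-1}$ for all $d\in\G$ with $\norm d^2>\Omega(t)$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of such $d$, and let $\mathcal D_0\subset\mathcal D$ be finite and nonempty. Suppose the convex hull of the vectors $(\kappa(h,d))_{d\in\mathcal D_0}$, $h\in\G$, missed the orthant $[e^t,\infty)^{\mathcal D_0}$. A separating hyperplane would give a distribution on $\mathcal D_0$ with $\E\kappa(h,D)\le e^t$ for all $h\in\G$. This contradicts Lemma \ref{decomp}. So some finitely supported $\nu$ has $\int\kappa(h,d)\,d\nu(h)\ge e^t$ for all $d\in\mathcal D_0$.

The closure $\bar\G$ of $\G$ in the separable space $L_2(v\,dP)$ is compact and metrizable in the weak topology. Each $\kappa(\cdot,d)$ is bounded and weakly upper semicontinuous on it. The sets $\{\nu:\int\kappa(h,d)\,d\nu(h)\ge e^t\}$, $d\in\mathcal D$, are therefore closed in the compact space of probabilities on $\bar\G$. They have the finite intersection property, so they share a member.

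Fix a $\norm\cdot_v$-dense sequence in $\G$, and move each $h\in\bar\G$ to the first term within distance $1/n$. This map is measurable, since closed balls are weakly closed. It changes $\log\kappa(h,d)$ by at most one. The image of the common member is the required $\nu_t$.
\end{proof}

We prove Corollary \ref{many} first. Let $\nu_{j,t}$ be given by Lemma \ref{cert} for the $j$th pair. Let $\nu$ be the average of $N^{-1}\sum_{j=1}^N\sum_{t=1}^\infty2^{-t}\nu_{j,t}$ and its reflection. The exponent in \eqref{loss} is
\[
\Lambda_h(g)=\frac16\sum_ih(X_i)S_i-\frac n6\ip hg_v-\frac n{12}\norm h_v^2 .
\]
By \eqref{mgf} with $f=h/6$,
\[
\log\E e^{\Lambda_h(\tau)}\le\frac n6\ip h\Delta_v-\frac n{36}\norm h_v^2\le\frac{n\beta^2}4 .
\]
Summing over $h$ and applying Markov's inequality gives (i).

On the event in (i), take $j$ and $g$ as in (ii), and put $d=(g-\tau)/2\in\G_j$. We have $\{\Lambda_h(\tau)+\Lambda_{-h}(g)\}/2=\log\kappa(h,d)$. The Cauchy--Schwarz inequality and the symmetry of $\nu$ give
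\[
\log\sum_h\nu(h)\kappa(h,d)\le\tfrac12\{\cL_\nu(\tau)+\cL_\nu(g)\}\le t_\alpha+\tfrac12 .
\]
Take $t=\lceil n\beta^2+4\log(N/\alpha)\rceil+8$, and let $\Omega_j$ be $\Omega$ for the $j$th pair. If $\norm d_j^2>\Omega_j(t)$, Lemma \ref{cert} would make the left side at least
\[
t-1-(t+1)\log2-\log N\ge0.3t-1.7-\log N\ge t_\alpha+0.7 .
\]
Hence $\norm{g-\tau}_j^2\le4\Omega_j(t)$. Since $t\le nr_{\alpha/N}^2$, this proves (ii).

For $N=1$, the event in (i) implies $\cL_\nu(\hat g)\le t_\alpha+1$, which gives \eqref{bound}. Put $r_1^2=\beta^2+9/n$. By \eqref{scale} and \eqref{twopoint},
\[
M(r_\alpha)^2\le\{1+\log(1/\alpha)\}M(r_1)^2,\qquad M(r_1)^2\le10\{M(\beta)^2+\Phi\}.
\]
Integrating \eqref{bound} over $\alpha\in(0,1)$ gives the bound in expectation.\qed

\subsection{Proof of Theorem \ref{exact}}

Here $G$ denotes a standard Gaussian vector, and $\ip\cdot\cdot$ and $|\cdot|$ are Euclidean. Call a random vector $Z$ sub-Gaussian if $\E e^{\ip yZ}\le e^{|y|^2/2}$ for all $y$. We use two classical results.
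\begin{itemize}
\item There is a universal $K\ge1$ such that $\E\max_{y\in T}\ip yZ\le K\,\E\max_{y\in T}\ip yG$ for every sub-Gaussian $Z$ and finite set $T$, in any dimension (Talagrand, 1987; Vershynin, 2018, Section 8.6).
\item A law whose density with respect to the standard Gaussian is smooth, positive and log-concave has covariance at most the identity (Brascamp and Lieb, 1976). Applying this to its exponential tilts shows that it is sub-Gaussian after centering.
\end{itemize}
The next lemma combines a tensorization argument of J.~Liu, as presented by van Handel (2025), with a log-concave coupling idea of Hua, Song and Tudose (2026). We include its proof.

\begin{lemma}\label{couple}
Let $J$ take finitely many values with probabilities $p_j>0$, and let $z_J$ be sub-Gaussian in $\mathbb R^n$. Put $c_0=1/(2K)$. Then $J$ can be coupled with $G$ so that, given $J=j$, the vector $G-c_0z_j$ is sub-Gaussian.
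\end{lemma}

\begin{proof}
For $a_j\in\mathbb R$ and $u_j\in\mathbb R^n$ with $\sum_jp_j(a_j,u_j)=0$, put $\psi(a,u)=\E\max_j(a_j+\ip{u_j}G)$. We claim that
\begin{equation}\label{cx}
\sum_jp_j\ip{u_j}{z_j}\le K\psi(a,u).
\end{equation}
Let $J_1,\dots,J_N$ be independent copies of $J$, and fix $\epsilon>0$. Apply the comparison theorem to the sub-Gaussian vector $(z_{J_1},\dots,z_{J_N})$ and the set
\[
T=\Big\{(u_{j_1},\dots,u_{j_N}):\sum_la_{j_l}\ge-\epsilon N\Big\}.
\]
With probability tending to one, $T$ contains $(u_{J_1},\dots,u_{J_N})$. The left side of the comparison is thus at least $N\sum_jp_j\ip{u_j}{z_j}-o(N)$. The right side is at most $KN\{\psi(a,u)+\epsilon\}$. Letting $N\to\infty$ and $\epsilon\to0$ proves \eqref{cx}.

Now consider, for unrestricted $(a,u)$,
\[
\Psi(a,u)=\E\log\sum_jp_je^{a_j+\ip{u_j}G}-\sum_jp_j\big(a_j+c_0\ip{u_j}{z_j}\big).
\]
Since $G$ and $z_J$ are centered, adding the same pair to every $(a_j,u_j)$ leaves $\Psi$ unchanged. On the subspace $\sum_jp_j(a_j,u_j)=0$, inequality \eqref{cx} gives $\Psi\ge\psi/2+\log\min_jp_j$. On that subspace $\psi$ is continuous and positively homogeneous. It is positive away from zero, because the affine functions in its definition have weighted average zero. So $\Psi$ has a global minimizer.

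At the minimizer, let $q_j(y)$ be proportional to $p_je^{a_j+\ip{u_j}y}$, with $\sum_jq_j(y)=1$. The first-order conditions are $\E q_j(G)=p_j$ and $\E\{q_j(G)G\}=c_0p_jz_j$. Draw $J$ given $G$ with probabilities $q_j(G)$. Then $J$ has the required law. Given $J=j$, the vector $G$ has mean $c_0z_j$ and the log-concave density $q_j/p_j$ with respect to the standard Gaussian.
\end{proof}

The upper bound in Theorem \ref{exact} is Theorem \ref{upper}. For $g\in\G(\beta)$, the data $S=0$ satisfy \eqref{mgf} with $(\tau,\Delta)=\pm(g,-g)$. Hence $R_{\rm mom}\ge M(\beta)^2$.

Next let $D=d_J$ satisfy \eqref{subg}. After multiplying by a random sign, we may assume $\E D=0$. Put $v_i=v(X_i)$ and $z_j=(\sqrt{v_i}\,d_j(X_i))_{i\le n}$. The covariates are distinct, so \eqref{subg} says that $z_J$ is sub-Gaussian. Couple $J$ with $G$ by Lemma \ref{couple}, take an independent standard Gaussian $G'$, and set
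\[
\tau=c_0d_J,\qquad S_i=\sqrt{v_i}\,(G+G')_i .
\]
Given $J$, inequality \eqref{mgf} holds with $\Delta=0$. We have thus defined a prior on the moment model. Let $R$ be the average risk of any estimator under this prior.

Draw two copies $(J_1,G_1)$ and $(J_2,G_2)$ of $(J,G)$ that are conditionally independent given $G+G'$. The estimator has risk $R$ for each, so
\begin{equation}\label{step}
c_0\big(\E\norm{d_{J_1}-d_{J_2}}^2\big)^{1/2}\le2\sqrt R .
\end{equation}
Here $G_1,G_2$ are jointly Gaussian with cross-covariance half the identity. Given them, $J_1,J_2$ are independent with laws $q(G_1),q(G_2)$.

Now take independent standard Gaussians $G_1,G_3,G_4$, set $G_2=(G_1+G_3)/2+G_4/\sqrt2$, and draw $J_l$ from $q(G_l)$ independently for $l=1,2,3$. Both $(J_1,J_2)$ and $(J_2,J_3)$ have the law in \eqref{step}, while $J_1$ and $J_3$ are independent. Jensen's inequality and the triangle inequality give
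\[
c_0\big(\E\norm D^2\big)^{1/2}\le c_0\big(\E\norm{d_{J_1}-d_{J_3}}^2\big)^{1/2}\le4\sqrt R .
\]
Therefore $R_{\rm mom}\ge c_0^2\Phi/16$.\qed

\subsection{Proof of Theorem \ref{indep}}

\emph{Part (a).} We use binary outcomes. Fix $k$ and $0<\delta<\delta_k$. There are $N=2^{2^k}+1$ functions $g_j\in\G(\sqrt{2^k/n})$ at mutual distance more than $\delta$. Take
\[
\pi_0=\hat\pi,\qquad \tau=g_j/8,\qquad Q_0^{(a)}=\tfrac12+(a-\hat\pi)\tau ,
\]
so that $\Delta=0$. The Kullback--Leibler divergence of the sample from the one with $\tau=0$ is at most $4n\norm\tau_v^2\le2^k/16$. By Fano's inequality, any rule for identifying $j$ has average error probability at least $1-(2^k/16+\log2)/\log N\ge0.3$. Hence $R_{\rm ind}\ge0.3(\delta/16)^2$.

For the modulus we use a random-sign construction, as in Robins et al.\ (2009), Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2025). Let $g\in\G(\beta)$ and $\tau=\pm g/8$. Partition the covariate space into small cubes, and let $\sigma(x)$ be an independent random sign on each cube. Set
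\[
\pi_0=\hat\pi+\sigma v,\qquad Q_0^{(a)}=\hat b+(a-\hat\pi-\sigma)\tau .
\]
These are valid probabilities, Assumption \ref{a3} holds, and the CATE is $\tau$. Since $b_0-\hat b=(1-2\hat\pi-\sigma)\tau$, we have $\norm\Delta_v\le2\norm\tau_v\le\beta$.

The averages over $\sigma$ of $\pi_0$, $\pi_0Q_0^{(1)}$ and $(1-\pi_0)Q_0^{(0)}$ are $\hat\pi$, $\hat\pi\hat b$ and $(1-\hat\pi)\hat b$. These do not involve $\tau$. The two mixtures of sample laws therefore agree on the event that the $X_i$ fall in different cubes. The probability of this event tends to one as the cubes shrink. Hence $R_{\rm ind}\ge\norm g^2/64$.

\medskip\noindent\emph{Part (b).} Let $D$ satisfy \eqref{subg}. For a function $U$ of $D$, write $D_U=\E(D\mid U)\in\G$, and let $H(U)$ be its entropy in nats. Jensen's inequality and \eqref{subg} with $f=D_u$ give $\mathbb P(U=u)\le\exp(-n\norm{D_u}_v^2/2)$. Thus
\begin{equation}\label{info}
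n\E\norm{D_U}_v^2\le2H(U).
\end{equation}
Let $q_k$ be the minimum of $\E\norm{D-D_U}^2$ over all $U$ with $H(U)\le3\cdot2^k$.

Suppose $\vartheta$ takes finitely many values in $\G$ and $n\E\norm\vartheta_v^2\le12\cdot2^k$. Put
\[
R=1+\big\lfloor\{n\norm\vartheta_v^2/(12\cdot2^k)\}^{1/2}\big\rfloor .
\]
Then $\E R\le2$ and $\E R^2\le4$. Comparison with the probabilities $2^{-r}$, $r\ge1$, gives $H(R)\le2\log2$. Also $\vartheta/(\sqrt{12}R)\in\G(\sqrt{2^k/n})$.

Cover that set by $2^{2^k}$ balls of radius $\delta>\delta_k$. Let $U'$ record $R$ and the first ball containing $\vartheta/(\sqrt{12}R)$. Then $H(U')\le(2^k+2)\log2\le3\cdot2^k$. Since conditional means minimize quadratic error,
\[
\E\norm{\vartheta-\E(\vartheta\mid U')}^2\le12\delta^2\,\E R^2\le48\delta^2 .
\]

By \eqref{info}, this applies to $\vartheta=D_U$ when $U$ attains $q_{k+1}$. Pythagoras' theorem and $\delta\downarrow\delta_k$ give $q_k\le q_{k+1}+48\delta_k^2$. It also applies to $\vartheta=D$ at any level $L$ with $2^L\ge n\E\norm D_v^2$, and gives $q_L\le48\delta_L^2$.

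Finally, if $U$ attains $q_\ell$, then $\E\norm D^2=q_\ell+\E\norm{D_U}^2$. Bound the last term by \eqref{scale} and \eqref{info}. For $0\le\ell\le L$ we obtain
\begin{equation}\label{chain}
\E\norm D^2\le7M\big(\sqrt{2^\ell/n}\big)^2+48\sum_{k=\ell}^L\delta_k^2 .
\end{equation}
In a cover by two balls, two of the points $-g,0,g$ share a ball. Hence $M(n^{-1/2})\le2\delta_0$. Taking $\ell=0$ and $L=\lceil\log_2n\rceil$ proves the first bound, and also $\Phi\le C\delta_*^2\log(1+n)$.

If $B<\infty$, rescale the seminorm so that $a=1$, and put $s=\E\norm D^2$. Let $L\ge0$ be the smallest integer with $2^L\ge ns$. Let $\ell\ge0$ be the largest integer with $14B2^\ell\le ns$, or $\ell=0$ if there is none. Then $0\le L-\ell\le\log_2(56B)$. The first term in \eqref{chain} is at most $s/2$ in the former case and $28\delta_0^2$ in the latter. Hence $s\le C\delta_*^2\log(1+B)$.

The last assertion of the theorem follows from (a), (b), Lemma \ref{score} and Theorem \ref{upper}.\qed

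\subsection{Proof of Theorem \ref{weights}}

Take $4m$ cells of $s$ covariate points each, with $s$ large relative to $m$. Half of the cells are \emph{good}, with $\pi_0=1/2$, and half are \emph{poor}, with $\pi_0=1/m$. Form $m$ pairs, each of one good and one poor cell. Put $r=s^{-1/2}$ and $R=m^{1/6}/10$.

A function in $\G$ equals $r\theta_j$ on the $j$th pair, $ru_j$ on the $j$th unpaired good cell, and $ra$ on all unpaired poor cells. The constraints are
\[
\max_j|\theta_j|\le1/r,\qquad |a|/R+\max_j|u_j|\le1 .
\]
For large $s$ this class satisfies the conditions of Assumption \ref{a4}. By \eqref{linear},
\[
\Phi\le(8m+4m+2m)/n=3.5\,r^2 .
\]
Let $\tau$ have parameters $(\theta,u,a)=(0,0,R)$. Take binary outcomes with $Q_0^{(0)}=1/2$ and $Q_0^{(1)}=1/2+\tau$.

For a cell $l$, let $w_l$ be the average of the $\rho_i$, let $z_l$ be $\sqrt s$ times the average of the $\xi_i$, and let $\lambda_l$ be the value of $\lambda(\pi_0)$. Let $y_l$ be the value of $(g-\tau)/r$ on the cell. Up to a constant, \eqref{wol} equals
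\[
\sum_l\big(w_ly_l^2-2\lambda_lz_ly_l\big).
\]
As $s\to\infty$, the $z_l$ converge in law to independent centered normal variables. Their variance is $1$ on good cells and $m^2/\{4(m-1)\}$ on poor cells. For $m$ large and then $s$ large, the following hold together with probability at least $1/2$.
\begin{enumerate}
\item[(i)] In each cell, the numbers treated and untreated are within a factor two of their means.
\item[(ii)] At least $m/20$ pairs have $z_l\ge0$ on the good cell and $z_l\ge\sqrt m/2$ on the poor cell.
\item[(iii)] Among the unpaired good cells, at least $m/10$ have $z_l\ge1$, and $\sum|z_l|\le m$.
\item[(iv)] The average of $z_l$ over the unpaired poor cells lies in $[-1,1]$.
\end{enumerate}
This event does not involve $\lambda$. Since $\rho>0$ and $p\rho(1,p)+(1-p)\rho(0,p)=\lambda(p)$, condition (i) gives $\lambda_l/2\le w_l\le2\lambda_l$. Normalize $\lambda(1/2)=1$ and write $w=\lambda(1/m)$. The minimizations over each $\theta_j$ and over $(u,a)$ separate.

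Suppose $w\ge m^{-1/3}$. On each pair in (ii),
\[
\hat\theta_j\ge\min\Big\{\frac1r,\frac{w\sqrt m}{4(1+w)}\Big\}\ge\frac{m^{1/6}}8 .
\]
Hence $\norm{\hat g_\lambda-\tau}^2\ge cm^{1/3}r^2$.

Suppose $w<m^{-1/3}$, and consider the loss on the unpaired cells divided by $m$. At the feasible point $a=0$, $u_j=\frac12\mathbf 1\{z_j\ge1\}$, it is at most
\[
-\tfrac1{20}+2wR^2+2wR\le-0.03+2wR .
\]
At any feasible point with $a\ge0.99R$ we have $\max_j|u_j|\le0.01$, so it is at least $-0.02-2wR$. Since $wR\le m^{-1/6}/10$, such a point is not a minimizer when $m$ is large. Thus $\hat a<0.99R$, and
\[
\norm{\hat g_\lambda-\tau}^2\ge\tfrac14r^2(R/100)^2\ge cm^{1/3}r^2 .
\]
In both cases the claim follows from $\Phi\le3.5\,r^2$.\qed

\end{document}
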